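# SIMULATED ANNEALING METHODS WITH HISTORY-DEPENDENT ACCEPTANCE PROBABILITIES BETWEEN REGULAR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study annealing methods for finite problems in which each acceptance probability may be chosen freely, as a function of the whole history of the search, between a lower and an upper bound. The bounds depend on a control parameter that decreases monotonically to 0, and they must satisfy a bounded variation condition. They need not be exponential or of the same order, and the neighborhoods need not be symmetric. Four properties are considered: reachability of the global optima, asymptotic independence of the starting solution, convergence in distribution, and convergence to the global optima. For each we give a necessary and sufficient condition for it to hold uniformly over all such methods, and another for it to hold for at least one of them.

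COOLING SCHEDULES; ADAPTIVE ACCEPTANCE PROBABILITIES; SPANNING FORESTS; NONEXPANSIVE MAPS

## 1. Introduction and summary

> 'It is the mark of an educated man to look for precision in each class of things just so far as the nature of the subject admits' (Aristotle, *Nicomachean Ethics* I.3, translated by W. D. Ross).

A local search heuristic stops as soon as no neighbor of the current solution is better. Annealing methods keep the search alive by carrying out a proposed switch with an *acceptance probability*, governed by a control parameter $c_k\downarrow0$. Exact convergence conditions usually assume that these probabilities are known, at least in order of magnitude. An implementation may depart from this assumption in two ways:

(i) the probabilities may be tuned during the run, in response to the solutions visited;

(ii) they may be computed from inexact objective values.

One may then know only a lower and an upper bound for each probability, and the solutions $s_k$ need not form a Markov chain.

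Anily and Federgruen (1987) studied the following properties for general, prespecified acceptance probability functions (a.p.f.'s).

(a) *Reachability.* A global optimum is visited with probability 1.

(b) *Asymptotic independence of the start.* The distributions of $s_k$ from different starting solutions merge.

(c) *Convergence in distribution.* These distributions have a common limit.

(d) *Convergence to the global optima.* The probability that $s_k$ is optimal tends to 1.

Their main result, Theorem 2, uses two bounds $\underline a$ and $\bar a$ on a.p.f.'s that satisfy certain regularity conditions. Let $n$ switches suffice to reach a fixed optimum from anywhere. If $\sum\underline a^n(c_{kn})=\infty$, then (a)–(c) hold, and so does (d) when the steady-state distributions concentrate on the optima. If $\sum\bar a(c_k)<\infty$, the search can be trapped in a suboptimal local optimum. The theorem is silent between these two conditions, and it does not cover irregular or adaptive probabilities.

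This paper replaces both halves of that theorem by equivalences. We assume that $\{c_k\}$ is non-increasing and that the *bounds* are regular (Definition 3). Nothing else is assumed about the acceptance probabilities. A property is *guaranteed* if it holds uniformly over all rules that respect the bounds, and *attainable* if it holds for one of them. Theorem 2 below decides each of the eight resulting questions by the divergence of one series. For the guarantee of (b) and (c), finitely many limiting steady-state distributions must also coincide.

Two consequences concern the finitely many *extreme* rules, which keep each probability at one of its bounds. First, adaptation cannot achieve any of (a)–(d) unless an extreme rule already does. Second, if the optimum is unique and all extreme rules converge to it, then so does every adaptive rule. The latter statement is false with two optima (Example 2).

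The closest earlier results are the exact criteria of Hajek (1988), for exponential a.p.f.'s under weak reversibility, and of Tsitsiklis (1989), for Markov chains whose transition probabilities are within constant factors of fixed powers of one parameter. Connors and Kumar (1989) and Niemiro and Pokarowski (1995) describe recurrence and tail events in such power models. In all of these the order of each transition probability is prescribed. Gelfand and Mitter (1989) give sufficient conditions under which noise is harmless. Betz and Le Roux (2016) and Freidlin and Koralov (2017) allow non-exponential rates, under comparability assumptions akin to ours, but keep the parameter constant during a run. For bounds that do not vary with time, ergodicity is characterized by Hermans and de Cooman (2012); see also Schweitzer and Federgruen (1977). We know of no published exact criteria for vanishing bounds of different orders.

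The proofs borrow several tools. Time scales are read off from spanning forests, as in Ventcel (1972). Each scale is treated by the nonlinear semigroup method of Crandall and Liggett (1971), Brezis and Pazy (1972) and Kobayashi (1975), which Vigeral (2010) applied to dynamic programming operators. Changes in $c$ are controlled by bounded variation, as Anily and Federgruen do for steady-state distributions and Mertens and Neyman (1981) do for discounted values.

Section 2 sets up the model and proves a limit theorem for the largest expectation that a rule can produce. Section 3 derives the criteria. Section 4 treats the case where only a lower bound is known.

## 2. Notation and preliminaries

Let $X=\{1,\dots,N\}$ be the set of solutions, with values $f_1\le\dots\le f_N$, and let $O=\{i:f_i=f_1\}\ne X$. From $i$, solution $j$ is proposed with probability $g_{ij}$. A *switch* is a pair $(i,j)$ with $i\neq j$ and $g_{ij}>0$. As in Anily and Federgruen (1987), we assume that all $g_{ii}>0$ and that solution 1 can be reached from every solution in at most $n$ switches.

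For each switch we are given bounds $0<a^-_{ij}(c)\le a^+_{ij}(c)\le1$ on $(0,1]$. The schedule $\{c_k\}\subset(0,1]$ is non-increasing and tends to 0. We write $\|\cdot\|$ for the maximum norm and $1_Y$ for the indicator vector of $Y$. Maxima of vectors are taken coordinatewise.

**Definition 1.** An *admissible rule* accepts a switch $(i,j)$ proposed at iteration $k$ with a probability in $[a^-_{ij}(c_k),a^+_{ij}(c_k)]$. This probability may depend on the entire history of the run, including its start. The rule is *memoryless* if the probability depends only on $k,i,j$. It is *extreme* if, for each switch, it always uses the same end of the interval.

Extreme rules are denoted by $\sigma$, and their transition matrices by $P^\sigma(c)$. Put $L^\sigma(c)=I-P^\sigma(c)$. Let $\Pr_{m,i}$ and $E_{m,i}$ refer to a run started at iteration $m$ with $s_m=i$.

**Definition 2.** A rule has property (a), (b), (c) or (d) if, for all $m,i,i',j$, the corresponding limit holds as $k\to\infty$:

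(a) $\Pr_{m,i}\{s_l\in O\text{ for some }l\le k\}\to1$;

(b) $\Pr_{m,i}\{s_k=j\}-\Pr_{m,i'}\{s_k=j\}\to0$;

(c) $\Pr_{m,i}\{s_k=j\}\to\pi_j$, where $\pi$ does not depend on $m$ or $i$;

(d) $\Pr_{m,i}\{s_k\in O\}\to1$.

The property is *attainable* if some admissible rule has it. It is *guaranteed* if all admissible rules have it and, for each $m$, the convergence is uniform over the rules.

Call a function of $c$ *BV* if it has bounded variation on some interval $(0,c_0]$. It then has a limit at 0, and its variation on $(0,c]$ tends to 0 with $c$.

**Definition 3.** The bounds are *regular* if $F/(F+G)$ is BV whenever $F$ and $G$ are finite products of the functions $a^\pm_{ij}$. Repeated factors and the empty product 1 are allowed.

Regularity is assumed throughout. It holds if every ratio $F/G$ is monotone near 0, for example for bounds built from $c$ by arithmetic operations, exponentials and logarithms (Hardy (1910)). It also holds if the bounds and the constants lie in one of the classes CAM or RCBV of Anily and Federgruen. For RCBV this is part of the definition, and in a CAM the function $F'G-FG'$ changes sign finitely often.

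A *posynomial* is a finite sum of such products with positive coefficients. The ratio $F/(F+G)$ is BV for posynomials too. Indeed, it is a sum of terms
$$\Big(1+\sum_l\alpha_l(1-y_l)/y_l\Big)^{-1},$$
where $\alpha_l>0$ and each $y_l$ is a ratio as in Definition 3. Such a term is Lipschitz in the $y_l$, since its derivative in $y_l$ lies between 0 and $\alpha_l/(y_l+\alpha_l(1-y_l))^2$.

It follows that any two ratios $\phi,\psi$ of non-zero posynomials are *comparable*: $\phi/\psi$ has a limit in $[0,\infty]$ as $c\downarrow0$. We write $\phi\asymp\psi$ if $\phi=O(\psi)$ and $\psi=O(\phi)$.

For $Y\subset X$, the *$Y$-stopped model* is obtained by deleting all switches out of $Y$. The rest of this section applies to every stopped model, including the original one, $Y=\emptyset$.

### Forests and scales

A *forest* is a set of switches that contains no cycle and at most one switch out of each solution. It partitions $X$ into trees, each directed towards a *root*. Its weight is the product of the $P^\sigma_{ij}(c)$ over its switches.

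Let $D$ be the largest size of a forest. For $0\le d\le D$, let $w_d=w_d^\sigma(c)$ be the total weight of the forests of size $d$. Let $(W_d)_{ij}$ be the weight of those in which the tree containing $i$ has root $j$. Then $w_0=1$, $W_0=I$, and $W_d/w_d$ is stochastic with trace $N-d$. The matrix-forest theorem (Chebotarev and Agaev (2002), Theorem 3′) states that for $\tau\ge0$,
$$\det(I+\tau L^\sigma)=\sum_d\tau^dw_d,\qquad (I+\tau L^\sigma)^{-1}=\frac{\sum_d\tau^dW_d}{\sum_d\tau^dw_d}.\tag{1}$$
We need a standard exchange argument.

**Lemma 1.** Let $F,F'$ be forests with $|F|>|F'|$. Their switches, counted with multiplicity, can be redistributed into forests $F_1,F_2$ of sizes $|F'|+1$ and $|F|-1$, so that every root of $F$ is a root of $F_2$.

*Proof.* There are more trees in $F'$ than roots in $F$. So some tree of $F'$ has a vertex set $A$ containing no root of $F$. Let $F_1$ use the switches of $F$ from points of $A$, and those of $F'$ from other points. Let $F_2$ do the opposite. No switch of $F_1$ enters $A$ and no switch of $F_2$ leaves $A$, so neither contains a cycle. Finally, $F$ has $|A|$ switches from points of $A$, while $F'$ has $|A|-1$. ∎

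Put $\rho_d^\sigma=w_d/w_{d-1}$. Lemma 1 gives $w_{d+1}w_{d-1}=O(w_d^2)$, that is, $\rho_{d+1}^\sigma=O(\rho_d^\sigma)$. Also $\rho_1^\sigma\le N$.

Collect the constant 1 and the functions $\rho^\sigma_d$ of all extreme rules in all stopped models. Choose one representative of each order of magnitude. This gives the *scales*
$$\lambda_1\equiv1,\ \lambda_2,\dots,\lambda_Q,\qquad \lambda_{q+1}=o(\lambda_q).$$
The schedule will enter the results only through
$$r=\max\Big\{q:\sum_k\lambda_q(c_k)=\infty\Big\}.$$
Let $d(q)=d^\sigma(q)$ be the number of $d\geq1$ with $\lambda_q=O(\rho_d^\sigma)$, and let $d(0)=0$. Then
$$\sum_k\rho^\sigma_d(c_k)=\infty\iff d\le d^\sigma(r).\tag{2}$$

Define the stochastic matrices
$$\Pi^\sigma_q=\lim_{c\downarrow0}\frac{W_{d(q)}}{w_{d(q)}},\qquad R^\sigma_q(t)=\lim_{c\downarrow0}\Big(I+\frac{t}{\lambda_q(c)}L^\sigma(c)\Big)^{-1},\quad t>0.$$
The terms $w_d/\lambda_q^d$ with $d(q-1)\le d\le d(q)$ have the same order, and all others are negligible. By (1), therefore, $R^\sigma_q(t)$ is an average of the matrices $\lim W_d/w_d$ over this range. The weights are proportional to $\alpha_dt^d$, with constants $\alpha_d>0$. Hence the positions of the positive entries of $R_q^\sigma(t)$ do not depend on $t$, and
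$$R^\sigma_q(0+)=\Pi^\sigma_{q-1},\qquad R^\sigma_q(\infty)=\Pi^\sigma_q.\tag{3}$$

### Dynamic programming operators

For $v\in\mathbb R^N$ let
$$T_cv=\max_\sigma P^\sigma(c)v,\qquad T_0=\lim_{c\downarrow0}T_c,\qquad V_{m,k}=T_{c_m}\cdots T_{c_{k-1}}.$$
Given any history with $s_k=i$, the law of $s_{k+1}$ is a convex combination of the $i$th rows of the matrices $P^\sigma(c_k)$. Different rows can be chosen independently. Backward induction thus gives
$$V_{m,k}v(i)=\max E_{m,i}\,v(s_k),\tag{4}$$
the maximum being over all admissible rules. One memoryless rule attains it for all $i$.

Let $z=J_q(t,c)v$ be the unique solution of
$$T_cz=z+\frac{\lambda_q(c)}t\,(z-v).\tag{5}$$
This is the optimality equation of a finite discounted decision problem. Hence $z=\max_\sigma(I+tL^\sigma(c)/\lambda_q(c))^{-1}v$, and one $\sigma$ attains the maximum in all coordinates (Puterman (1994), Chapter 6). By (1) and regularity, $z$ is BV in $c$, even when $v$ is itself a BV function of $c$. Put
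$$J_q(t)v=\max_\sigma R^\sigma_q(t)v,\qquad M_qv=\max_\sigma\Pi^\sigma_qv,\qquad H_q=\{v:M_qv=v\}.$$
There are finitely many $\sigma$, so on passing to limits each of these maxima is again attained by a single $\sigma$. All the operators just defined are monotone, positively homogeneous and nonexpansive, and they fix constant vectors.

Rearranging (5) and letting $c\downarrow0$ gives
$$J_q(t)v=J_q(s)\Big(\frac st\,v+\Big(1-\frac st\Big)J_q(t)v\Big).\tag{6}$$
Now use (3). Letting $s\downarrow0$ shows that $J_q(t)$ takes values in $H_{q-1}$. Letting $t\to\infty$ shows that $J_q(s)M_q=M_q$. Thus $H_q$ is both the range of $M_q$ and the set of common fixed points of the $J_q(s)$, and
$$\mathbb R^N=H_0\supset H_1\supset\dots\supset H_Q.$$
By (5), $H_1$ is the set of fixed points of $T_0$.

A *block* is a finite sequence $b=(b_1\ge\dots\ge b_\ell)$ in $(0,1]$. Write $T_b=T_{b_1}\cdots T_{b_\ell}$ and $|b|_q=\sum_k\lambda_q(b_k)$. Suppose that $z_c$ is BV with limit $z$, and that $\|T_cz_c-z_c\|\le K\lambda_q(c)$. Replacing $z$ successively by $z_{b_\ell},\dots,z_{b_1}$ gives
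$$\|T_bz-z\|\le K|b|_q+o(1)\quad\text{as }b_1\to0,\text{ uniformly in }b.\tag{7}$$

Finally, we use a theorem of Nussbaum (1990) and Sine (1990). *There is an integer $p_N\geq1$ such that, if $F:\mathbb R^N\to\mathbb R^N$ is nonexpansive in the maximum norm and has a fixed point, then $F^{kp_N}v$ converges as $k\to\infty$ for every $v$.*

**Lemma 2.** Let $1\le q\le Q$ and $v\in H_{q-1}$. Let $t\ge0$, with $t$ an integer if $q=1$.

(i) As $b_1\to0$ and $|b|_q\to t$, the vector $T_bv$ tends to a limit $S_q(t)v\in H_{q-1}$. Here $S_1(t)=T_0^t$, while $S_q(t)v=\lim_{p\to\infty}J_q(t/p)^pv$ for $q\ge2$ and $t>0$.

(ii) The limit $U_qv=\lim_{t\to\infty}S_q(t)v$ exists and lies in $H_q$. It equals $v$ if $v\in H_q$.

*Proof.* First let $q=1$. Part (i) is immediate. The orbit $T_0^kv$ approaches a periodic orbit $\{y_k\}$, whose increments $\Delta_k=y_{k+1}-y_k$ all have the same norm $\delta$. With $g=\min_i g_{ii}>0$ we have $T_0=gI+(1-g)T'$, where $T'$ is nonexpansive. Therefore $\|\Delta_{k+1}-g\Delta_k\|\le(1-g)\delta$. If a coordinate of $\Delta_{k+1}$ equals $\pm\delta$, the same coordinate of $\Delta_k$ has the same value. Summing over a period gives $\delta=0$, which proves (ii).

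Now let $q\ge2$, so that $\lambda=\lambda_q\to0$, and drop the index $q$. If $z=J(h,c)y$, then (5) gives
$$h(T_cx-T_cz)=(h+\lambda)(T_cx-z)-\lambda(T_cx-y)$$
for every $x$. Hence
$$(h+\lambda)\|T_cx-z\|\le h\|x-z\|+\lambda\|T_cx-y\|.\tag{8}$$

(i) Since $J(s)v\to v$ as $s\downarrow0$ and all maps are nonexpansive, it suffices to treat vectors of the form $v=J(s)v'$. Put $v^0_c=J(s,c)v'$. By (5), $\|T_cv^0_c-v^0_c\|\le K\lambda(c)$ with $K=2\|v'\|/s$. The case $t=0$ follows from (7).

For $t>0$, fix an integer $\bar p\geq1$, put $h=t/\bar p$, and define the BV functions $v^p_c=J(h,c)v^{p-1}_c$ for $1\le p\le\bar p$. By (5), $v^0_c$ is the image under $J(h,c)$ of a vector within $Kh$ of $v^0_c$. Hence $\|v_c^1-v_c^0\|\le Kh$, and so $\|v^p_c-v^0_c\|\le Kph$.

Given a block $b$, put $b_{\ell+1}=b_\ell$, $x_{\ell+1}=v^0_{b_\ell}$ and $x_k=T_{b_k}x_{k+1}$. Define $\bar\lambda=\max_k\lambda(b_k)$ and
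$$e(k,p)=\|x_k-v^p_{b_k}\|,\qquad t_k=\sum_{l=k}^\ell\lambda(b_l),\qquad \delta_k=\max_{0\le p\le\bar p}\|v^p_{b_k}-v^p_{b_{k+1}}\|.$$
We claim that
$$e(k,p)\le K\sqrt{A(k,p)}+\sum_{l=k}^\ell\delta_l,\qquad A(k,p)=(t_k-ph)^2+ph^2+t_k\bar\lambda.\tag{9}$$
This holds for $k=\ell+1$, since $e(\ell+1,p)\le Kph$. It holds for $p=0$ by the telescoping used in (7). In the other cases, (8) gives, with $\lambda=\lambda(b_k)$,
$$e(k,p)\le\frac{h\,e(k+1,p)+\lambda\,e(k,p-1)}{h+\lambda}+\delta_k.$$
Direct expansion gives
$$\frac{hA(k+1,p)+\lambda A(k,p-1)}{h+\lambda}=A(k,p)+\frac{h\lambda(\lambda-\bar\lambda)}{h+\lambda}\le A(k,p).$$
So (9) follows by induction and the concavity of the square root.

As $b_1\to0$, both $\bar\lambda$ and $\sum\delta_l$ tend to 0. Taking $k=1$ and $p=\bar p$ in (9) yields
$$\limsup\|T_bv-J(t/\bar p)^{\bar p}v\|\le Kt/\sqrt{\bar p}.$$
Blocks with $b_1\to0$ and $|b|_q\to t$ exist, for instance constant ones. Hence $T_bv$ and $J(t/\bar p)^{\bar p}v$ have a common limit, which lies in the closed set $H_{q-1}$.

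(ii) Splitting constant blocks shows that $S(t+s)=S(t)S(s)$. By (7) and the approximation used in (i), $S(s)v\to v$ as $s\downarrow0$.

Apply the Nussbaum–Sine theorem to $S(h/p_N)M_{q-1}$, which fixes 0. It shows that $S(kh)v$ converges as $k\to\infty$ for every $h>0$. For $h=1,\frac12,\frac13,\dots$ the limit is the same vector $y$. If $kh\le t\le(k+1)h$, then
$$\|S(t)v-S(kh)v\|\le\sup_{s\le h}\|S(s)v-v\|.$$
Thus $S(t)v\to y$, and $S(t)y=y$ for all $t$.

To see that $y\in H_q$, fix $h>0$ and put $\ell=\lfloor1/\lambda(c)\rfloor$, $y_k=T_c^ky$ and $z=J(h,c)y$. By (i), applied along subsequences, $\max_{k\le\ell}\|y_k-y\|\to0$ as $c\downarrow0$. Summing (8) over $x=y_0,\dots,y_{\ell-1}$ gives
$$\lambda\sum_{k=1}^\ell\|y_k-z\|\le h\|y_\ell-y\|+\lambda\sum_{k=1}^\ell\|y_k-y\|.$$
The left side tends to $\|y-J(h)y\|$ and the right side to 0. So $y\in H_q$. The last assertion of (ii) follows from the formula in (i). ∎

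Although $U_q$ is nonlinear, its effect on supports is explicit.

**Lemma 3.** Let $v\in H_{q-1}$ and $v\ge0$. Then $U_qv(i)>0$ if and only if $\big(\Pi^{\sigma'}_qR^\sigma_q(1)v\big)(i)>0$ for some extreme rules $\sigma,\sigma'$.

*Proof.* The matrix $(I+\tau L^\sigma)^{-1}$ is the expectation of $(P^\sigma)^\xi$, where $\xi$ is geometric on $\{0,1,\dots\}$ with mean $\tau$. Take independent geometric variables $\xi',\xi$ with means $t/\lambda_q(c)$ and $1/\lambda_q(c)$. We have
$$T_c^{\xi'+\xi}v\ge P^{\sigma'}(c)^{\xi'}P^\sigma(c)^\xi v.$$
As $c\downarrow0$, the variable $\lambda_q(c)(\xi'+\xi)$ converges in law to some $\zeta_t$. By Lemma 2(i),
$$E\,S_q(\zeta_t)v\ge R_q^{\sigma'}(t)R^\sigma_q(1)v.$$
As $t\to\infty$, $\zeta_t\to\infty$ in probability. Hence $U_qv\ge\Pi_q^{\sigma'}R^\sigma_q(1)v$.

Conversely, let $z=J_q(1)v$ and let $C$ be its support. We show that $U_qv$ vanishes off $C$. If $q=1$, then $2z=v+T_0z$, so $T_0^kv\le2^{k+1}z$ for all $k$. If $q\ge2$, then (6) gives $z\ge\frac12J_q(\frac12)z$. Thus $R^\sigma_q(t)_{ij}=0$ for $i\notin C$, $j\in C$ and all $\sigma,t$. Since $J_q(h)v$ has support $C$, every $J_q(h)^pv$ with $p\geq1$ vanishes off $C$.

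In both cases $U_qv\le Kz$ for some $K$. Therefore $U_qv=M_qU_qv\le KM_qz=K\Pi^{\sigma'}_qR^\sigma_q(1)v$ for suitable $\sigma,\sigma'$. ∎

Put $\Phi_0=I$ and $\Phi_q=U_q\cdots U_1$. The map $\Phi_q$ is monotone and positively homogeneous, takes values in $H_q$, and fixes $H_q$ pointwise. It does not depend on the schedule.

**Theorem 1.** Let the bounds be regular and let $c_k\downarrow0$ monotonically.

(i) For every $v$, $\ \lim_{m\to\infty}\limsup_{k\to\infty}\|V_{m,k}v-\Phi_rv\|=0$.

(ii) For every extreme rule $\sigma$, the same holds with $V_{m,k}$ replaced by $P^\sigma(c_m)\cdots P^\sigma(c_{k-1})$ and $\Phi_r$ by $\Pi^\sigma_r$. Moreover, $\Pi_r^\sigma\Pi_q^\sigma=\Pi_r^\sigma$ for $q\le r$.

*Proof.* (i) We first show that
$$\lim_{m\to\infty}\sup_{k\ge m}\|V_{m,k}y-y\|=0,\qquad y\in H_r.\tag{10}$$
If $r<Q$, apply (7) to $z_c=J_{r+1}(s,c)y$. Since $\sum\lambda_{r+1}(c_k)<\infty$, (10) holds with $J_{r+1}(s)y$ in place of $y$. This vector tends to $M_ry=y$ as $s\downarrow0$.

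If $r=Q$, take $z_c=\lim_{t\to\infty}J_Q(t,c)y=\max_\sigma(W_D/w_D)y$. It is BV, tends to $M_Qy=y$, and satisfies $T_cz_c=z_c$ by (5). So (7) applies with $K=0$.

Now fix $\varepsilon>0$. For $1\le q\le r$ choose a positive integer $t_q$ with $\|S_q(t_q)\Phi_{q-1}v-\Phi_qv\|\le\varepsilon$. Put $k_0=k$, and let $k_q$ be the largest index such that
$$\sum_{k_q\le l<k_{q-1}}\lambda_q(c_l)\ge t_q.$$
The first $r$ series diverge. So these indices exist for large $k$ and tend to infinity with $k$, and the displayed sums tend to $t_q$. Applying Lemma 2(i) to the $r$ blocks in turn gives
$$\limsup_{k\to\infty}\|V_{k_r,k}v-\Phi_rv\|\le r\varepsilon.$$
Since $V_{m,k}=V_{m,k_r}V_{k_r,k}$, part (i) follows from (10) with $y=\Phi_rv$.

(ii) All the preceding arguments remain valid, with the same scales, when the maxima are taken over a single $\sigma$. The operators are then linear. The matrices $P^\sigma(0)$, $R^\sigma_q(t)$ and $\Pi^\sigma_q$ commute, being limits of functions of $L^\sigma(c)$. For $q\le r$ they fix the range of $\Pi^\sigma_r$. So multiplying $\Pi^\sigma_r$ by any of them, on either side, leaves it unchanged. By Lemma 2, $\Phi_r=\Pi^\sigma_r\Phi_r=\Pi^\sigma_r$. ∎

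Since $V_{m,k}=V_{m,m'}V_{m',k}$ and $m'$ may be taken large, Theorem 1 also gives
$$\limsup_{k\to\infty}\,\max_iV_{m,k}v(i)\le\max_i\Phi_rv(i)\quad\text{for every }m.\tag{11}$$
The same holds for a single extreme rule.

## 3. Main results

The criteria use the following quantities of the original, unstopped model. None of them depends on the schedule.

- $1/\eta^\sigma(c)$ is the largest mean time to reach $O$, over all starting solutions, in the stationary chain $P^\sigma(c)$.
- $\gamma^\sigma(c)=w_{N-1}/w_{N-2}$. By (1), $1/\gamma^\sigma(c)$ is the sum of the reciprocals of the non-zero eigenvalues of $L^\sigma(c)$.
- $\pi^\sigma$ is the limit as $c\downarrow0$ of the steady-state distribution $\pi^\sigma(c)$ of $P^\sigma(c)$. By (1), $\pi^\sigma(c)$ is the common row of $W_{N-1}/w_{N-1}$.

Put $B_0=X\setminus O$ and
$$B_q=\big\{i:\big(\Pi^{\sigma'}_qR^\sigma_q(1)\big)_{ij}>0\text{ for some }j\in B_{q-1}\text{ and some }\sigma,\sigma'\big\}.$$
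Let $\kappa^-=\lambda_q$ for the least $q$ with $B_q=\emptyset$. Let $\kappa^+=\lambda_q$ for the least $q$ such that $\Pi^\sigma_q1_O=1_X$ for some $\sigma$. In either case the function is taken to be 0 if there is no such $q$. Both are determined by comparing the orders of finitely many forest weights.

**Theorem 2.** Let the bounds be regular and let $c_k\downarrow0$ monotonically. Then the following equivalences hold.

| Property | (i) Guaranteed if and only if | (ii) Attainable if and only if |
|---|---|---|
| (a) | $\sum_k\min_\sigma\eta^\sigma(c_k)=\infty$ | $\sum_k\max_\sigma\eta^\sigma(c_k)=\infty$ |
| each of (b), (c) | $\sum_k\min_\sigma\gamma^\sigma(c_k)=\infty$ and all $\pi^\sigma$ coincide | $\sum_k\max_\sigma\gamma^\sigma(c_k)=\infty$ |
| (d) | $\sum_k\kappa^-(c_k)=\infty$ | $\sum_k\kappa^+(c_k)=\infty$ |

Every attainable property is attained by an extreme rule.

*Proof.* A hat marks quantities of a stopped model.

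*Step 1: extreme rules.* In the $O$-stopped model, $D=N-|O|$. Let $Z$ be the inverse of the restriction of $L^\sigma(c)$ to $X\setminus O$. By (1), $1/\hat\rho_D^\sigma=\operatorname{tr}Z$. The entry $Z_{ij}$ is the mean number of visits to $j$ from $i$ before $O$ is reached, so $Z_{ij}\le Z_{jj}$. Hence $1/\eta^\sigma\le\operatorname{tr}Z\le N/\eta^\sigma$, and $\eta^\sigma\asymp\hat\rho_D^\sigma$. By comparability, the series of minima in the table diverge exactly when the corresponding series diverge for every $\sigma$.

By Theorem 1(ii) and (11), $\sigma$ has (a) if and only if $\hat\Pi^\sigma_r1_O=1_X$. This holds if $\hat d(r)=D$, since a forest of size $D$ has root set $O$. It fails otherwise, since the trace of $\hat\Pi^\sigma_r$ then exceeds $|O|$. By (2), $\sigma$ has (a) if and only if $\sum\eta^\sigma(c_k)=\infty$.

Similarly, for $\sigma$ each of (b) and (c) is equivalent to $\Pi_r^\sigma$ having identical rows. If $d(r)=N-1$, all rows equal $\pi^\sigma$. Otherwise the trace exceeds 1 and the rows differ. Thus both properties are equivalent to $\sum\gamma^\sigma(c_k)=\infty$.

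Finally, $\sigma$ has (d) if and only if $\Pi^\sigma_r1_O=1_X$. Since $\Pi^\sigma_r\Pi^\sigma_q=\Pi^\sigma_r$ for $q\le r$, some extreme rule has (d) if and only if $\sum\kappa^+(c_k)=\infty$.

*Step 2: column (i).* For (a), necessity follows from Step 1. For sufficiency, put $y=\hat\Phi_r1_{X\setminus O}$ in the $O$-stopped model. This vector vanishes on $O$, and the rows of every $\hat\Pi^\sigma_r$ are supported on $O$. So $y=\hat M_ry=0$. By (4) and (11), (a) is guaranteed.

Suppose that the condition for (b) and (c) holds, and let $\pi$ be the common value of the $\pi^\sigma$. Letting $c\downarrow0$ in the steady-state equations gives $\pi P^\sigma(0)=\pi R^\sigma_q(t)=\pi$ for all $\sigma,q,t$. The maxima defining $T_0v$ and $J_q(t)v$ are each attained by a single $\sigma$. Hence $\pi T_0v=\pi J_q(t)v=\pi v$ for all $v$, and Lemma 2 gives $\pi\Phi_rv=\pi v$. All rows of all $\Pi^\sigma_r$ equal $\pi$, so
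$$\Phi_rv=M_r\Phi_rv=(\pi v)1_X.$$
Applying (11) to $v$ and $-v$ shows that the law of $s_k$ tends to $\pi$, uniformly over the rules.

Conversely, (c) implies (b), so suppose that every rule has (b). By Step 1, all the series $\sum\gamma^\sigma(c_k)$ diverge and each $\sigma$ has limit law $\pi^\sigma$. Consider the rule that follows $\sigma$ when started at solution 1 and $\sigma'$ otherwise. It has (b) only if $\pi^\sigma=\pi^{\sigma'}$.

By Theorem 1, (4) and (11), property (d) is guaranteed if and only if $\Phi_r1_{X\setminus O}=0$. By Lemma 3, this vector has support $B_r$. Since $B_q=\emptyset$ implies $B_{q+1}=\emptyset$, the condition is $\sum\kappa^-(c_k)=\infty$.

*Step 3: column (ii).* By Step 1, it suffices to show that an attainable property holds for an extreme rule.

In the $Y$-stopped model put $y_Y=\hat M_r1_Y$. This vector lies in $\hat H_r$ and dominates $1_Y$. So (4) and (10) give
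$$\limsup_{m\to\infty}\ \sup_{\text{rules}}\ \Pr_{m,i}\{Y\text{ is ever visited}\}\le y_Y(i).\tag{12}$$
If (a) is attainable, then $y_O=1_X$. The $\sigma$ that attains $\hat M_r1_O$ therefore has (a).

Next suppose that some rule has (b). Write $i\Rightarrow j$ if $\Phi_r1_{\{j\}}(i)>0$. This relation is transitive. Indeed, $\Phi_r1_{\{l\}}\ge\big(\Phi_r1_{\{l\}}(j)\big)1_{\{j\}}$, and applying $\Phi_r$ gives
$$\Phi_r1_{\{l\}}(i)\ge\Phi_r1_{\{l\}}(j)\,\Phi_r1_{\{j\}}(i).$$
Any two solutions $i,i'$ have a common successor. Otherwise, by Theorem 1, the sum
$$\sum_j\min\big(\Pr\nolimits_{m,i}\{s_k=j\},\Pr\nolimits_{m,i'}\{s_k=j\}\big)$$
would have upper limit below $\frac12$ for large $m$, whereas (b) makes it tend to 1. By transitivity and induction, some $j$ satisfies $i\Rightarrow j$ for all $i$.

Stop the model at this $j$. By Theorem 1 and (12), $y=y_{\{j\}}$ is strictly positive. Write $y=\hat\Pi^\sigma_r1_{\{j\}}$. Then $y=\hat\Pi^\sigma_ry$ and $y(j)=1$. At a point $i$ where $y$ is smallest, this gives
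$$y(i)\ge y(i)+(1-y(i))\,y(i).$$
Hence $y=1_X$, and $\hat\Pi_r^\sigma$ has trace 1. By (2), $\sum\hat\rho^\sigma_{N-1}(c_k)=\infty$.

Apply Lemma 1 with $F$ a forest of size $N-1$ rooted at $j$, and $F'$ any forest of size $N-2$. It gives $\hat w_{N-1}w_{N-2}=O(w_{N-1}\hat w_{N-2})$, that is,
$$\hat\rho^\sigma_{N-1}=O(\gamma^\sigma).\tag{13}$$
So $\sum\gamma^\sigma(c_k)=\infty$, and $\sigma$ has (b) and (c).

Finally, suppose that no extreme rule has (d). In the original model put $y=M_r1_O$. A single $\sigma$ attains this maximum, so $y(i)=1-4\delta$ for some $i$ and some $\delta>0$. By (10), we can fix $m$ so that $E_{m,i}\,y(s_k)\le1-3\delta$ for all $k\geq m$ and all rules. By (3), we can fix $t$ so that $z_c=J_r(t,c)1_O$ is within $\delta$ of $y$ for small $c$.

Take any rule and put $\omega_k=E_{m,i}\,z_{c_k}(s_k)$. Then $0\le\omega_k\le1-2\delta$ for large $k$. By (5),
$$\omega_{k+1}\le\omega_k+\frac{\lambda_r(c_k)}t\big(\omega_k-\Pr\nolimits_{m,i}\{s_k\in O\}\big)+\|z_{c_{k+1}}-z_{c_k}\|.$$
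The last terms are summable. If the rule had (d), the bracket would eventually be at most $-\delta$. Since $\sum\lambda_r(c_k)=\infty$, this would force $\omega_k\to-\infty$, a contradiction. ∎

**Corollary.** Under the assumptions of Theorem 2, let $O=\{1\}$. The following are equivalent:

(i) property (d) is guaranteed;

(ii) every extreme rule has (d);

(iii) $\pi^\sigma_1=1$ for all $\sigma$, and $\sum_k\min_\sigma\eta^\sigma(c_k)=\infty$.

*Proof.* Clearly (i) implies (ii). Here (d) is (c) with the limit concentrated at 1, and it implies (a). So (ii) implies (iii) by Step 1. By (13) with $j=1$ we have $\eta^\sigma=O(\gamma^\sigma)$. So (iii) implies (i) by Step 2. ∎

Two remarks delimit Theorem 2. First, the proofs of necessity for (a)–(c) do not use the uniformity in Definition 2. These properties are therefore guaranteed as soon as every rule has them. By the corollary, the same is true of (d) when the optimum is unique. With several optima, we characterize only the uniform version of (d).

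Second, the necessity of a common $\pi^\sigma$ for (b) uses a rule that remembers its start. We do not characterize when all memoryless rules have (b).

We now discuss two special cases.

1. *Prespecified a.p.f.'s.* Let $a^-=a^+$, and let $\underline a$ be the smallest a.p.f. Solution 1 is reached within $n$ steps with probability at least a constant times $\underline a^n$. So $\underline a^n=O(\eta)$. The trace estimate of Step 1, with $\{1\}$ in place of $O$, and (13) also give $\underline a^n=O(\gamma)$. This recovers part (i) of the theorem of Anily and Federgruen.

   For their part (ii), let $P(0)$ have a recurrent class inside $O$ and another outside $O$. Let $\bar a$ bound the a.p.f.'s of the switches that leave a recurrent class, which is how their proof uses it. Then $\eta=O(\bar a)$. Every forest of size $N-1$ contains such a switch, and deleting it shows that $\gamma=O(\bar a)$. So (a)–(d) all fail if $\sum\bar a(c_k)<\infty$.

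2. *Exponential bounds.* Let $a^\pm_{ij}(c)=\alpha_{ij}^\pm\exp(-\Delta^\pm_{ij}/c)$. Every scale then has the order of some $\exp(-K/c)$. Each of the eight statements either holds for no schedule, or holds exactly when $\sum\exp(-K/c_k)=\infty$ for its own constant $K$. Criteria of this form are due to Hajek (1988) and Tsitsiklis (1989) for Markov chains with $\Delta^+=\Delta^-$.

The first example shows that the worst rule need not be the one that accepts least often.

**Example 1.** Arrange five solutions on the path $1-4-2-5-3$, with $f_i=i$ and switches in both directions. Improving switches are always accepted. Let $a_{14}=\theta(c)$, and let $a_{24},a_{25},a_{35}$ lie in $[\alpha(c),\beta(c)]$. Assume that these bounds are regular and tend to 0. For an extreme rule, the birth-and-death formulas give
$$\frac1{\eta^\sigma}\asymp\frac1{a_{35}}+\frac1{a_{24}}+\frac{a_{25}}{a_{24}a_{35}},\qquad \frac{\pi^\sigma_2(c)}{\pi^\sigma_1(c)}\asymp\frac\theta{a_{24}},\qquad\frac{\pi^\sigma_3(c)}{\pi^\sigma_1(c)}\asymp\frac{\theta a_{25}}{a_{24}a_{35}},$$
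and the steady-state probabilities of 4 and 5 tend to 0.

Thus (a) is attainable if and only if $\sum\beta(c_k)=\infty$. The rule that always uses $\alpha$ has (a) if and only if $\sum\alpha(c_k)=\infty$. But (a) is guaranteed if and only if
$$\sum_k\alpha(c_k)^2/\beta(c_k)=\infty.$$
By the corollary, (d) is guaranteed if and only if, in addition, $\theta=o(\alpha^2/\beta)$.

The next example shows that the corollary needs a unique optimum.

**Example 2.** Let $f=(0,0,1,2)$. The switches form the cycle $1\to2\to3\to4\to1$, and each is proposed with probability $\frac12$. Take
$$a_{12}=c^2,\qquad c^2\le a_{23}\le c,\qquad a_{34}=c,\qquad a_{41}=1.$$
The scales are $1,c,c^2$. Both extreme rules satisfy $\Pi^\sigma_21_O=1_X$, so both have (d) when $\sum c_k=\infty$. However, $B_1=\{3\}$, $B_2=\{2\}$ and $B_3=X$. So no schedule guarantees (d).

The failure can occur with monotone, prespecified a.p.f.'s. Keep $c$ equal to $\beta_p=2^{-2^p}$ during the $p$th stretch of iterations. Use $a_{23}=\beta_p^2$ for odd $p$ and $a_{23}=\beta_p$ for even $p$. This sequence is non-increasing. Make the odd stretches so long that the laws at their ends tend to $(\frac12,\frac12,0,0)$, and so that $\sum\underline a^n(c_{kn})=\infty$. Give the even stretches length $2/\beta_p$.

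At the ends of the even stretches, $\Pr\{s_k=3\}\to1/(2e)$. Yet the steady-state probability of $O$ tends to 1 along the whole sequence of iterations. So regularity cannot simply be deleted from the theorem of Anily and Federgruen.

## 4. Searches with a known lower bound only

Let the neighborhoods be symmetric, in the sense that $g_{ij}>0$ implies $g_{ji}>0$. Suppose we know only that improving switches are accepted with probability at least a constant $\delta>0$, and all others with probability at least $\varepsilon_k$, where $\varepsilon_k\downarrow0$ monotonically. Take $c_k=\varepsilon_k$. The bounds $\delta$, $c$ and 1 are then automatically regular.

Let $u(i)$ be the least number of non-improving switches on a path from $i$ to $O$, and put $\nu=\max_iu(i)$. A switch that enters $O$ from outside is improving, so $\nu<n$.

**Theorem 3.** In this setting, (a) is guaranteed if and only if $\sum_k\varepsilon_k^{\,\nu}=\infty$.

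*Proof.* From any solution, every $P^\sigma(c)$ reaches $O$ within $N$ steps with probability at least a constant times $c^\nu$. So $c^\nu=O(\eta^\sigma)$ for all $\sigma$, and Theorem 2 gives sufficiency. For necessity we may assume $\nu\ge1$.

By symmetry, $|u(i)-u(j)|\le1$ for every switch. A switch with $u(j)<u(i)$ is non-improving. Let $\sigma$ accept these switches with probability $c$, and all others with probability 1. Then $P^\sigma_{ij}/P^\sigma_{ji}\asymp c^{u(i)-u(j)}$.

Reversing the path from $i$ to $j$ maps the spanning trees rooted at $j$ bijectively to those rooted at $i$. Hence $\pi^\sigma_j(c)/\pi^\sigma_i(c)\asymp c^{u(i)-u(j)}$ for all $i,j$. If $u(i)=\nu$, then uniformly in $k$,
$$\big(P^\sigma(c)^k1_O\big)(i)\le\sum_{j\in O}\pi^\sigma_j(c)/\pi^\sigma_i(c)=O(c^\nu).$$
So the mean time to reach $O$ from $i$ is at least a constant times $c^{-\nu}$. Thus $\eta^\sigma=O(c^\nu)$, and Theorem 2 completes the proof. ∎
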